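# The Exact Measurement Threshold of Rank Aware Row Thresholding and MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This letter determines how many Gaussian measurements Rank Aware Row Thresholding (RART), or discrete MUSIC, needs to identify the support of a row-sparse matrix. The guarantee of Blanchard, Leedy, and Wu is a sufficient condition involving an unspecified constant and a random coherence factor. We replace it by an explicit deterministic threshold, computed from the leverage scores of the target, which is asymptotically necessary and sufficient, including its leading constant. The result holds for every target matrix, every rank, and every level of Gaussian noise. It rests on an exact description of the joint law of the MUSIC scores by a determinantal point process. The same description gives the failure probability within a factor of 1.6 in finite dimensions. For moderate ranks, the threshold extends to subgaussian sensing matrices. As applications, we compute the phase transitions for Gaussian and binary targets and prove that ordinary Thresholding shares them.

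*Keywords:* Joint Sparsity, Multiple Measurement Vectors, Thresholding, MUSIC, Leverage Scores, Determinantal Point Processes

## 1. Introduction

Jointly sparse vectors are easier to recover when they are linearly independent. Blanchard, Leedy, and Wu [1] proved that even a single thresholding step benefits from this independence, provided the measurements are first orthogonalized. Their experiments also show an abrupt change from success to failure, at a location that depends on the distribution of the nonzero entries.

In this letter, we prove that an abrupt transition occurs for every target matrix, and we locate it. We then extend the result to other sensing matrices, evaluate it for the random targets tested in [1], and explain why Thresholding without orthogonalization performs equally well on those targets.

### 1.1. Thresholding and Sparse Approximation

Let $x\in\mathbb R^n$ have $k$ nonzero entries. Let $A\in\mathbb R^{m\times n}$ be *Gaussian*, meaning that its entries are i.i.d. $\mathcal N(0,m^{-1})$. Thresholding estimates the support of $x$ by the $k$ largest entries of $|A^*Ax|$. Fletcher, Rangan, and Goyal [2] showed that, asymptotically, this succeeds once $m$ exceeds

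$$2\left(\sqrt{\log(n-k)}+\sqrt{\log k}\right)^2\frac{\|x\|_2^2}{|x_{\min}|^2}\tag{1}$$

by a fixed factor greater than one. They also treated noise. Genovese et al. [3] studied the same method under the name of marginal regression.

### 1.2. Row-sparse Recovery

Fix $X\in\mathbb R^{n\times r}$, and let $S$ index its nonzero rows, with $1\le k=|S|\le n-2$. We observe

$$Y=AX+E,$$

where $E$ is independent of $A$ and has i.i.d. $\mathcal N(0,\Sigma/m)$ rows. The noiseless problem is the case $\Sigma=0$. We assume throughout that $\Gamma=X^*X+\Sigma$ is invertible and that $d=m-r\ge1$. Without noise, the first assumption only says that redundant columns of $X$ have been discarded.

**Algorithm 1** RART [1]. Given $Y$, $A$, and $k$:

1. Compute an orthonormal basis $U$ of the column space of $Y$.
2. Compute the scores $s_i=m\|A_i^*U\|_2^2$, where $A_i$ is the $i$th column of $A$.
3. Let $\hat S$ index the $k$ largest scores.
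4. Return $\hat X$, equal to $A_{\hat S}^\dagger Y$ on $\hat S$ and zero elsewhere.

We say that RART *succeeds* if

$$\min_{i\in S}s_i>M:=\max_{j\notin S}s_j.$$

If $A$ is Gaussian, $\Sigma=0$, and $m\ge k$, success is almost surely equivalent to $\hat X=X$.

### 1.3. Rank Awareness and Leverage

With normalized columns, Algorithm 1 is the MUSIC algorithm of Feng and Bresler [4], which needs only $k+1$ noiseless measurements when $r=k$. Most work on the case $r<k$ changes the algorithm. Examples are the rank aware pursuits [5, 6] and the augmented forms of MUSIC [7, 8]. Sharp thresholds are known for the group Lasso [9].

Among one-step methods, Gribonval et al. [10] analyzed ordinary Thresholding with Gaussian coefficients. Ramesh, Murthy, and Tyagi [11] found the scaling $r\asymp(k/m)^2\log(k(n-k))$ when $m<k/2$ and each column of a random $X$ has its own independent sensing matrix.

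For RART with $r<k$, the best Gaussian guarantee we know is [1, Theorem 2.5]. It assumes that there is no noise and that the nonzero rows are in general position. It gives recovery with probability at least $1-\epsilon$ when

$$m\ge\frac{C}{\nu_X(A)}\,k\left(\frac{\log(n/\epsilon)}r+1\right),\qquad \nu_X(A)=\frac{\min_{i\in S}s_i}{\max_{i\in S}s_i}.\tag{2}$$

The factor $\nu_X(A)$ depends on the random scores and on $m$, so (2) does not prescribe a number of measurements. We use the following deterministic quantities instead.

**Definition 1.1.** *Let $\Pi=X\Gamma^{-1}X^*$. The* leverage *of row $i$ is $\ell_i=\Pi_{ii}$. The leverages of the rows in $S$, in increasing order, are $\ell_{(1)}\le\dots\le\ell_{(k)}$.*

These numbers lie in $(0,1]$ and sum to at most $r$. Without noise, they are the squared row norms of an orthonormal basis for the column space of $X$.

**Definition 1.2.** *Put $h(u)=u-\log(1+u)$ and $L=\log(n-k)$. Let $\Delta>0$ solve $r\,h(\Delta/r)=2L$. For $K\ge0$, define*

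$$\Lambda(K)=\inf_{u>0}\,\frac{1+u}{u}\bigl(u\Delta+2K+r\,h(u)\bigr),\qquad d_*=\max_{1\le j\le k}\frac{\Lambda(\log j)}{\ell_{(j)}}.\tag{3}$$

Our main result, Theorem 2.8, states that as $n-k\to\infty$, the success probability of RART jumps from zero to one at

$$m=r+(1+o(1))\,d_*.\tag{4}$$

No further assumption on $X$, $\Sigma$, $k$, or $r$ is needed. Theorem 2.5 gives companion bounds in finite dimensions.

**Remark 1.3.** For $k\le n/2$, Lemma 2.1 shows that $d_*$ has order $(\sqrt{r\log n}+\log n)/\ell_{(1)}$. If $\ell_{(1)}$ has order $r/k$, this is

$$k\left(\frac{\log n}{r}+\sqrt{\frac{\log n}{r}}\right).$$

Thus, for support identification, the term $1$ in (2) becomes a term that decays with the rank. For $r=1$ and equal magnitudes, (4) shows that the constant in (1) is optimal.

## 2. Exact Average Case Analysis of RART

In this section $A$ is Gaussian. In proofs we multiply $A$, $E$, and $Y$ by $\sqrt m$. The columns $a_i$ of $A$ then have entries of variance one, and $s_i=\|Pa_i\|_2^2$ with $P=UU^*$. We begin with the size of $\Delta$ and $\Lambda$.

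**Lemma 2.1.** *We have $\Delta\ge\max\{2L,2\sqrt{rL}\}$, and hence $r+\Delta\le\Delta^2/L$. Moreover,*

$$\Delta\le\Lambda(K)\le\min\left\{\Delta+2K+\sqrt{8K(r+\Delta)},\ \ 4(L+K)+\sqrt{8r(L+K)}\right\}.\tag{5}$$

*If $r=o(L)$, then $\Lambda(K)\sim2(\sqrt L+\sqrt K)^2$. If $L+K=o(r)$, then $\Lambda(K)\sim2\sqrt r(\sqrt L+\sqrt K)$.*

*Proof.* The bounds on $\Delta$ follow from $h(x)\le\min\{x,x^2/2\}$ for $x>0$. The expression minimized in (3) equals

$$\Delta+2K+u\Delta+\frac{2K}u+r\,\frac{(1+u)h(u)}u,\qquad\text{where}\quad\frac u2\le\frac{(1+u)h(u)}u\le\min\left\{u,\frac{u(1+u)}2\right\}.$$

This gives the lower bound and the first upper bound in (5). It also gives both asymptotic formulas, since $\Delta\sim2L$ in the first regime and $\Delta\sim2\sqrt{rL}$ in the second.

For $0<u<1$, put $w=u/(1-u)$. Since $-\log(1-u^2)\le u^2/(1-u^2)$, every $T>0$ satisfies

$$\frac{1+u}u\bigl(2T-r\log(1-u^2)\bigr)\le4T+\frac{2T}w+rw=4T+\sqrt{8rT}\quad\text{when }w=\sqrt{2T/r}.\tag{6}$$

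The identity $h(x)+h(-u)-ux=h(x-u-ux)\ge0$ gives $u\Delta\le2L+rh(-u)$. Insert this in (3), use $h(u)+h(-u)=-\log(1-u^2)$, and apply (6) with $T=L+K$. □

The orthogonalization in RART couples $A$ with $X$. The next lemma separates them.

**Lemma 2.2.** *Let $u_i\ge0$, $\theta_i=u_i/(1+u_i)$, and $\Theta=\operatorname{diag}(\theta_i)$. Then*

$$\mathbb E\exp\Bigl(-\frac12\sum_{i=1}^nu_is_i\Bigr)=\det(I-\Theta\Pi)^{d/2}\prod_{i=1}^n(1+u_i)^{-r/2}.\tag{7}$$

*Proof.* Put $Z=A-Y\Gamma^{-1}X^*$. The rows of $(Z,Y)$ are i.i.d. centered Gaussian vectors. The cross covariance of their two blocks is $X-X\Gamma^{-1}\Gamma=0$, so $Z$ is independent of $Y$. The rows of $Z$ have covariance $I-\Pi$. In particular, $0\preceq\Pi\preceq I$.

Condition on $Y$, which has rank $r$ almost surely. The matrices

$$PA=Y\Gamma^{-1}X^*+PZ\qquad\text{and}\qquad(I-P)A=(I-P)Z$$

are then independent. The matrix $A^*(I-P)A$ is distributed as a sum of $d$ independent terms $zz^*$ with $z\sim\mathcal N(0,I-\Pi)$. This law does not depend on $Y$, so $A^*(I-P)A$ and $A^*PA$ are also unconditionally independent.

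Let $D=\operatorname{diag}(u_i)$. Taking Laplace transforms of the diagonal of $A^*A=A^*PA+A^*(I-P)A$ gives

$$\det(I+D)^{-m/2}=\mathbb E\,e^{-\frac12\sum u_is_i}\cdot\det\bigl(I+D(I-\Pi)\bigr)^{-d/2}.$$

Since $I+D(I-\Pi)=(I+D)(I-\Theta\Pi)$, this is (7). □

The matrix $\Pi$ vanishes outside $S\times S$. Hence the scores outside $S$ are i.i.d. $\chi_r^2$ and independent of the scores in $S$. For a single score, (7) gives

$$\mathbb Ee^{-us_i/2}\le(1+u)^{-r/2}\exp\left(-\frac{d\ell_iu}{2(1+u)}\right),\qquad\mathbb Es_i=r+d\ell_i,\qquad\operatorname{Var}s_i\le4\,\mathbb Es_i,\tag{8}$$

the exact variance being $2r+2d\ell_i(2-\ell_i)$.

For every symmetric $\Pi$ with $0\preceq\Pi\preceq I$, there is a random set $\mathcal D\subset\{1,\dots,n\}$ such that $\mathbb P\{J\subset\mathcal D\}=\det\Pi_J$ for each principal submatrix $\Pi_J$ [12]. It is called the *determinantal process* with kernel $\Pi$. Write $d=2q+\iota$ with $\iota\in\{0,1\}$. Draw $q$ independent copies of $\mathcal D$, and let $B_i$ count the copies containing $i$. Thus $B_i\sim\operatorname{Bin}(q,\ell_i)$.

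**Lemma 2.3.** *Given $(B_i)$, let $W_i\sim\chi^2_{r+\iota+2B_i}$ be independent. If $d$ is even, then $(s_i)_{i\le n}$ and $(W_i)_{i\le n}$ have the same law. If $d$ is odd, they can be coupled so that $s_i\le W_i$ for all $i$.*

*Proof.* Expansion in principal minors gives $\mathbb E\prod_{i\in\mathcal D}(1-\theta_i)=\det(I-\Theta\Pi)$. Since $\mathbb Ee^{-u_i\chi^2_{2b}/2}=(1-\theta_i)^b$, the vector $(\chi^2_{2B_i})$ has Laplace transform $\det(I-\Theta\Pi)^q$. Comparison with (7) proves the even case.

For odd $d$, (7) shows that $(s_i)$ is distributed as the sum of $(\chi^2_{2B_i})$ and an independent score vector for $r+1$ measurements. The entries of the latter are bounded by the squared column norms, which are i.i.d. $\chi^2_{r+1}$. □

Lemma 2.3 shows how the rank helps. Without noise, $\Pi$ is a projection and $\mathcal D$ has exactly $r$ elements. Each additional pair of measurements therefore gives two more degrees of freedom to $r$ correct scores, and none to the incorrect ones.

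For a single column, a related binomial mixture is Gurland's formula for the multiple correlation coefficient [13]. Our converse needs the joint law, through the following consequence. Its proof uses an elementary case of the negative association of determinantal processes [12].

**Corollary 2.4.** *For every $J\subset S$ and every $t$,*

$$\mathbb P\Bigl\{\min_{i\in J}s_i>t\Bigr\}\le\exp\Bigl(-\sum_{i\in J}\mathbb P\{W_i\le t\}\Bigr).$$

*Proof.* For $b_i,c_i\ge0$, Hadamard's inequality gives

$$\mathbb E\prod_{i\in J}(c_i+b_i\mathbf 1_{i\in\mathcal D})=\det\bigl(\operatorname{diag}(c)+\operatorname{diag}(b)^{1/2}\,\Pi_J\operatorname{diag}(b)^{1/2}\bigr)\le\prod_{i\in J}(c_i+b_i\ell_i).$$

By Lemma 2.3, the probability in question is at most $\mathbb E\prod_{i\in J}f(B_i)$, where $f(b)=\mathbb P\{\chi^2_{r+\iota+2b}>t\}$ is nonnegative and nondecreasing.

Condition on all but one copy of $\mathcal D$. By the displayed inequality, replacing the indicators of that copy by independent Bernoulli$(\ell_i)$ variables cannot decrease the expectation. After $q$ such replacements, the expectation is $\prod_{i\in J}\mathbb P\{W_i>t\}$. Now use $1-x\le e^{-x}$. □

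**Theorem 2.5** (RART Recovery in Finite Dimensions)**.** *Let $A$ be Gaussian.*

*(a) Let $0<\epsilon<1$ and $T=\log(k(n-k)/\epsilon)$. RART succeeds with probability at least $1-\epsilon$ if*

$$m\ge r+\frac{4T+\sqrt{8rT}}{\ell_{(1)}}.\tag{9}$$

*(b) Let $m-r$ be even. Put $F(t)=\sum_{i\in S}\mathbb P\{W_i\le t\}$ and $p_*=\mathbb E\min\{1,F(M)\}$. Then*

$$(1-e^{-1})\,p_*\le\mathbb P\{\text{RART fails}\}\le p_*.$$

Since $M$ is the maximum of $n-k$ independent $\chi^2_r$ variables, $p_*$ is an explicit one-dimensional integral. It depends on $X$ and $\Sigma$ only through the leverages.

*Proof.* For $i\in S$, $j\notin S$, and $0<u<1$, independence and (8) give

$$\mathbb P\{s_j\ge s_i\}\le\mathbb Ee^{u(s_j-s_i)/2}\le(1-u^2)^{-r/2}\exp\left(-\frac{d\ell_iu}{2(1+u)}\right).$$

Under (9), the choice of $u$ in (6) makes this at most $e^{-T}$. A union bound over the $k(n-k)$ pairs proves (a).

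For (b), condition on $M$. By Corollary 2.4 and a union bound, the failure probability lies between $1-e^{-F(M)}$ and $\min\{1,F(M)\}$. Finally, $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$ for $x\ge0$. □

Two tail estimates will locate the transition.

**Lemma 2.6.** *As $n-k\to\infty$, $(M-r)/\Delta\to1$ in probability, uniformly in $r$.*

*Proof.* Fix $0<\gamma<1$. Chernoff's bound gives $\mathbb P\{\chi_r^2\ge r+y\}\le e^{-rh(y/r)/2}$ for $y>0$. Since $h$ is convex and $h(0)=0$, it follows that $\mathbb P\{M\ge r+(1+\gamma)\Delta\}\le e^{-\gamma L}$.

By Stirling's inequality, the $\chi_r^2$ density at $r+y$ is at least

$$\frac{\sqrt r}{5(r+y)}\,e^{-rh(y/r)/2}.$$

Integrate over $(1-\gamma)\Delta\le y\le(1-\gamma/2)\Delta$. Convexity and the bound $r+\Delta\le2\Delta\sqrt r$ give

$$\mathbb P\{\chi_r^2\ge r+(1-\gamma)\Delta\}\ge\frac\gamma{20}\,e^{-(1-\gamma/2)L}.$$

Hence $\mathbb P\{M<r+(1-\gamma)\Delta\}\le\exp(-\gamma e^{\gamma L/2}/20)$. □

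**Lemma 2.7.** *Let $0<\eta<1$, $L\ge(32/\eta)^2$, and $K\ge0$. Let $W\sim\chi^2_{r+2B}$ with $B\sim\operatorname{Bin}(q,\ell)$. If $2q\ell\le(1-\eta)\Lambda(K)$ and $\ell\Lambda(K)\le\eta r/2$, then*

$$\mathbb P\{W\le r+(1-\eta/8)\Delta\}\ge\tfrac34\,e^{-(1-\eta/2)K}.$$

*Proof.* We use Cramér's change of measure. Put $t=r+(1-\eta/4)\Delta$ and $\sigma=2\sqrt t$. Lemma 2.1 gives $\sigma\le\eta\Delta/16$, so it suffices to bound $\mathbb P\{W\le t+2\sigma\}$ from below. Let

$$\varphi(u)=\log\mathbb Ee^{-uW/2}=-\frac r2\log(1+u)+q\log\Bigl(1-\frac{\ell u}{1+u}\Bigr).$$

Under the measure with density $e^{-uW/2-\varphi(u)}$, the variable $(1+u)W$ has the original form, with $\ell$ replaced by $\ell'=\ell/(1+u(1-\ell))\le\ell$. The mean of $W$ is then $\mu(u)=(r+2q\ell')/(1+u)$, and its variance is at most $4\mu(u)$.

If $\mu(0)\le t$, Chebyshev's inequality proves the claim. Otherwise, choose $u>0$ with $\mu(u)=t$. Since $t\ge r$, we have $u\le2q\ell/r\le\Lambda(K)/r$, and so $\ell u\le\eta/2$. The inequality $-\log(1-x)\le x/(1-x)$ and (3) now give

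$$-2q\log\Bigl(1-\frac{\ell u}{1+u}\Bigr)\le\frac{1-\eta}{1-\eta/2}\,\frac{u\Lambda(K)}{1+u}\le\Bigl(1-\frac\eta2\Bigr)\bigl(u\Delta+2K+rh(u)\bigr).$$

Consequently, $\varphi(u)+ut/2\ge\eta u\Delta/8-(1-\eta/2)K$.

The event $|W-t|\le2\sigma$ has probability at least $3/4$ under the new measure. Its original probability is therefore at least

$$\tfrac34\,e^{\varphi(u)+ut/2-u\sigma}\ge\tfrac34\,e^{-(1-\eta/2)K}.\qquad\square$$

**Theorem 2.8** (Sharp Threshold for RART)**.** *Fix $0<\eta<1$. Consider any sequence of problems with Gaussian $A$ and $n-k\to\infty$.*

*(i) If $m-r\ge(1+\eta)d_*$, then RART succeeds with probability tending to one.*

*(ii) If $m-r\le(1-\eta)d_*$, then RART fails with probability tending to one.*

*Proof.* By Lemma 2.6, it suffices to show that, with probability tending to one,

$$\min_{i\in S}s_i>r+(1+\eta/2)\Delta\ \text{ in case (i)},\qquad\min_{i\in S}s_i\le r+(1-\eta/9)\Delta\ \text{ in case (ii)}.\tag{10}$$

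(i) Let $p_j$ be the probability that the row of leverage $\ell_{(j)}$ has score at most $r+(1+\eta/2)\Delta$. By hypothesis,

$$d\ell_{(j)}\ge(1+\eta)\Lambda(\log j)\ge(1+\eta)\Delta.$$

Chebyshev's inequality, (8), and Lemma 2.1 give $p_j\le32/(\eta^2L)$.

For $j\ge2$, the infimum defining $\Lambda(\log j)$ is attained at some $u>0$. Chernoff's bound with this $u$ gives

$$2\log p_j\le rh(u)+(1+\eta/2)u\Delta-(1+\eta)\bigl(u\Delta+2\log j+rh(u)\bigr)\le-2(1+\eta)\log j.$$

Thus $\sum_jp_j\le\sum_{j\ge1}\min\{j^{-1-\eta},32/(\eta^2L)\}$, which tends to zero by dominated convergence.

(ii) Let $j$ attain the maximum in (3), and put $K=\log j$. Then $d\ell_{(i)}\le(1-\eta)\Lambda(K)$ for every $i\le j$.

Suppose first that $j\le L^2$. By (5),

$$\Lambda(K)\le\Delta\bigl(1+K/L+\sqrt{8K/L}\bigr)=(1+o(1))\Delta.$$

Hence $d\ell_{(1)}\le(1-\eta/2)\Delta$ for large $L$. By Chebyshev's inequality, the corresponding score exceeds $r+(1-\eta/4)\Delta$ with probability at most $64/(\eta^2L)$.

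Suppose next that $j>L^2$. Let $J$ consist of the $\lceil j/2\rceil$ rows in $S$ of least leverage. The leverages sum to at most $r$, so each $i\in J$ has $\ell_i\le\min\{1,2r/j\}\le\sqrt{2r/j}$. By (5),

$$\frac{\ell_i\Lambda(K)}r\le\frac{8(L+\log j)}j+4\sqrt{\frac{L+\log j}j}=o(1).$$

Lemma 2.7 therefore applies to every $i\in J$ when $L$ is large. If $d$ is odd, $W_i$ contains an additional independent $\chi_1^2$ term, which is at most $1$ with probability greater than $2/3$. Since $\Delta\to\infty$, for either parity we eventually have

$$\mathbb P\{W_i\le r+(1-\eta/9)\Delta\}\ge\tfrac12\,j^{-1+\eta/2}\qquad(i\in J).$$

By Corollary 2.4, the second inequality in (10) fails with probability at most $\exp(-j^{\eta/2}/4)\le\exp(-L^\eta/4)$. □

**Remark 2.9.** Condition (9) already contains (2), up to the value of its constant. Suppose that $\Sigma=0$ and that (2) holds with $C\ge80$ and with probability at least $1/2$.

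Let $V$ be an orthonormal basis for the columns of $X$. Then $\sum_{i\in S}s_i\ge\|AV\|_F^2\sim\chi^2_{mr}$, so $\max_{i\in S}s_i\ge mr/(2k)$ with probability at least $0.9$. By Markov's inequality, $\min_{i\in S}s_i\le4(r+d\ell_{(1)})$ with probability at least $3/4$. The three events intersect, and together they give

$$d\ell_{(1)}\ge10\log(n/\epsilon)+9r\ge5T+2r\ge4T+\sqrt{8rT}.$$

The gain can be polynomial. Suppose that one row has leverage at least $1/2$, while $\ell_{(1)}\asymp r/k$. The same argument, with $\max_{i\in S}s_i$ now of order $m$, shows that (2) requires $m=\Omega(k^2/r)$. For $r\ge\log(n/\epsilon)$, condition (9) requires only $O(k)$ measurements.

## 3. Average-case Performance for Random Ensembles

### 3.1. Subgaussian Sensing Matrices

Call $A$ *subgaussian* if the entries of $\sqrt mA$ are independent, have mean zero and variance one, and have subgaussian norm at most a fixed $\kappa$. Random sign matrices are an example.

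We use four standard inequalities [14, Theorems 6.2.1, 2.6.3, 2.8.1, and 4.6.1]. Let $a$ be a column of $\sqrt mA$, and let $T\ge1/2$. Each of the following holds with probability at least $1-e^{-T}/5$, where $C_1$ depends only on the subgaussian norms involved.

- **(F1)** For a fixed orthogonal projection $Q$ of rank $p$, $\bigl|\|Qa\|_2^2-p\bigr|\le C_1(\sqrt{pT}+T)$.
- **(F2)** For a fixed vector $w$, $|\langle a,w\rangle|\le C_1\sqrt T\|w\|_2$.
- **(F3)** A sum of $m$ independent terms, each a product of two subgaussian variables, is within $C_1(\sqrt{mT}+T)$ of its mean.
- **(F4)** If $G\in\mathbb R^{m\times r}$ has independent, centered, isotropic, subgaussian rows and $r+T\le m$, then $\|G^*G/m-I\|\le C_1\sqrt{(r+T)/m}$.

**Theorem 3.1.** *Let $A$ be subgaussian.*

*(a) Let $0<\epsilon<1$ and $T=\log(n/\epsilon)$. There is $C=C(\kappa)$ such that RART succeeds with probability at least $1-\epsilon$ whenever $m\ge2r$ and $m\ge C(\sqrt{rT}+T)/\ell_{(1)}$.*

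*(b) If $(r+\log n)^3\log^7n=o(m)$, then both conclusions of Theorem 2.8 hold with the same $d_*$.*

*Proof.* Rescale as before, and write $E=A'\Sigma^{1/2}$ with $A'$ standard Gaussian. Put

$$V=\begin{pmatrix}X\\ \Sigma^{1/2}\end{pmatrix}\Gamma^{-1/2},\qquad G=(A\ \ A')V=Y\Gamma^{-1/2}.$$

The columns of $V$ are orthonormal, and its rows $v_i$ satisfy $\|v_i\|_2^2=\ell_i$ for $i\le n$. The rows $g_t$ of $G$ are independent, isotropic, and subgaussian.

(a) Put $\omega=\sqrt{rT}+T$ and $p=\operatorname{rank}G$. For $j\notin S$, the column $a_j$ is independent of $G$. By (F1), $s_j\le p+C_1\omega$ except with probability $\epsilon/n$.

For $i\in S$, rotate the columns of $V$ so that $v_i=\sqrt{\ell_i}\,e_1$. Then $G=(g\ \ G')$ with $g=\sqrt{\ell_i}\,a_i+w$, where $(w,G')$ is independent of $a_i$. Let $Q$ project onto the orthogonal complement of the columns of $G'$. If $C$ is large, (F1)–(F3) give, except with probability $\epsilon/n$,

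$$\|(I-Q)a_i\|_2^2\ge p-1-C_1\omega,\qquad\|Qa_i\|_2^2\ge m/4,$$

$$\|g\|_2,\ \|w\|_2\le2\sqrt m,\qquad|\langle a_i,Qw\rangle|\le2C_1\sqrt{mT}.$$

These bounds imply $\langle a_i,Qg\rangle\ge\sqrt{\ell_i}\,m/8$. Therefore

$$s_i=\|(I-Q)a_i\|_2^2+\frac{\langle a_i,Qg\rangle^2}{\|Qg\|_2^2}\ge p-1-C_1\omega+\frac{m\ell_i}{256}>p+C_1\omega.$$

A union bound proves (a).

(b) Put $R=r+\log n$, and let $a_{tj}$ denote the entries of $(A\ \ A')$. For $i\le n$, define

$$\xi_{ti}=a_{ti}\sum_{j\ne i}a_{tj}v_j,\qquad z_i=\sqrt m\,v_i+\frac1{\sqrt m}\sum_{t=1}^m\xi_{ti}.$$

Then

$$\sqrt{s_i}=\left\|(G^*G/m)^{-1/2}\Bigl(z_i+\bigl(\|a_i\|_2^2/m-1\bigr)\sqrt m\,v_i\Bigr)\right\|_2.$$

By (F3) and (F4), both $\max_i\bigl|\|a_i\|_2^2/m-1\bigr|$ and $\|G^*G/m-I\|$ are $O_{\mathbb P}(\sqrt{R/m})$. Applying (F3) to each coordinate also gives $\max_i\|z_i-\sqrt m\,v_i\|_2=O_{\mathbb P}(R)$. Hence, uniformly in $i$,

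$$\bigl|\sqrt{s_i}-\|z_i\|_2\bigr|\le O_{\mathbb P}\bigl(\sqrt{R/m}\bigr)\,(\|z_i\|_2+R).\tag{11}$$

The right side is $o_{\mathbb P}(1)$ whenever either $\sqrt{s_i}$ or $\|z_i\|_2$ is $O(R)$.

We compare $(z_i)$ with its Gaussian counterpart by Lindeberg's method with a smoothed maximum, as in [15]. Let

$$H(z)=\frac1\beta\log\sum_{i\in J}\exp\Bigl(\beta\sqrt{1+\|z_i\|_2^2}\Bigr).$$

For $\beta=\log n$, this is within $2$ of $\max_{i\in J}\|z_i\|_2$. For $\beta=-\log n$, it is within $2$ of the minimum. Fix a smooth step function $\phi$ that rises from $0$ to $1$ on $[0,1]$.

For $p\le3$, the $p$th derivative of $\sqrt{1+\|z_i\|_2^2}$ in direction $w_i$ is $O(\|w_i\|_2^p)$. The absolute values of the $p$th partial derivatives of $\beta^{-1}\log\sum_i e^{\beta y_i}$ sum to $O(|\beta|^{p-1})$. Thus the third derivative of $\phi(H(z)-x)$ in direction $(w_i)$ is $O(\beta^2\max_i\|w_i\|_2^3)$, uniformly in $z$ and $x$.

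The arrays $(\xi_{ti})_{i\le n}$ are independent over $t$. They are linear combinations of products of two distinct entries, so their means and covariances are the same for every subgaussian ensemble. Moreover, $\|\xi_{ti}\|_2\le|a_{ti}|(\|g_t\|_2+|a_{ti}|)$, which gives

$$\mathbb E\max_i\|\xi_{ti}\|_2^3=O\bigl((R\log n)^{3/2}\bigr).$$

Replace the rows of $A$ by Gaussian rows one at a time, and expand to second order. The terms of order at most two agree. The total change in $\mathbb E\phi(H(z)-x)$ is therefore

$$O\bigl(m^{-1/2}R^{3/2}\log^{7/2}n\bigr)=o(1).$$

Apply this to the maximum over $S^c$ and the minimum over $S$. Lemma 2.6 and (10) bound $\sqrt M$ and $\min_{i\in S}\sqrt{s_i}$ at levels of size $O(\sqrt R)$. By the comparison and (11), these bounds remain valid for subgaussian $A$ after the levels move by $O(1)$. Such a move is negligible, because for $0\le c'<c\le2$, Lemma 2.1 gives

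$$\sqrt{r+c\Delta}-\sqrt{r+c'\Delta}\ge(c-c')\sqrt{L/8}\to\infty.$$

So Lemma 2.6 still holds, and (10) holds with slightly smaller margins. This proves (b). □

### 3.2. Phase Transitions for Gaussian and Binary Targets

The experiments in [1] use noiseless measurements and ranks proportional to $\log n$. The corresponding limit is

$$\Sigma=0,\qquad\frac mn\to\delta\in(0,1),\qquad\frac km\to\rho\in(0,1),\qquad\frac r{\log n}\to\alpha\in(0,\infty).\tag{12}$$

Let $-1<x_-<0<x_+$ be the two solutions of $h(x)=2/\alpha$. Define

$$\lambda(b)=\inf_{u>0}\frac{1+u}u\Bigl(ux_++\frac{2b}\alpha+h(u)\Bigr),\qquad\rho_{\rm Gauss}=\frac{1+x_-}{x_+-x_-},\qquad\rho_{\rm bin}=\frac1{\lambda(1)}.$$

**Corollary 3.2.** *Assume (12), and let $A$ be subgaussian and independent of $X$. If the nonzero rows of $X$ have i.i.d. $\mathcal N(0,1)$ entries, the success probability of RART tends to one for $\rho<\rho_{\rm Gauss}$ and to zero for $\rho>\rho_{\rm Gauss}$. For i.i.d. random signs, the same holds with $\rho_{\rm bin}$. Moreover, $\rho_{\rm bin}>\rho_{\rm Gauss}$.*

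*Proof.* Since $d/k\to1/\rho$, it suffices to find the limit in probability of $d_*/k$ and apply Theorem 3.1(b) conditionally on $X$.

We have $\Delta/r\to x_+$, and $\Lambda(b\log k)/r\to\lambda(b)$ for $0\le b\le1$. The function $\lambda$ is continuous and nondecreasing. By (F4), $X^*X=k(I+o_{\mathbb P}(1))$. Thus, uniformly in $i\in S$, $k\ell_i$ is $1+o_{\mathbb P}(1)$ times the squared norm of row $i$. For signs this squared norm is $r$, so $d_*/k\to\lambda(1)$.

For Gaussian entries, the squared row norms are i.i.d. $\chi_r^2$. Cramér's theorem gives

$$\mathbb P\{\chi_r^2\le yr\}=k^{-\alpha h(y-1)/2+o(1)}\qquad(0<y<1).$$

Define $y(b)\in[1+x_-,1]$ by $h(y(b)-1)=2(1-b)/\alpha$. The number of squared row norms below $yr$ is binomial, so Markov's and Chebyshev's inequalities give $k\ell_{(\lceil k^b\rceil)}/r\to y(b)$ for each $0\le b<1$. Both $\ell_{(j)}$ and $\Lambda(\log j)$ are nondecreasing in $j$. Using finer and finer grids of values of $b$, we obtain

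$$d_*/k\to\max_{0\le b\le1}\lambda(b)/y(b).$$

To evaluate this maximum, put $D=1/\rho_{\rm Gauss}$ and

$$\Phi(y,u)=ux_++\frac2\alpha-h(y-1)+h(u)-\frac{Dyu}{1+u}.$$

Then $\lambda(b)-Dy(b)=\inf_{u>0}\frac{1+u}u\Phi(y(b),u)$. The function $\Phi$ is strictly concave in $y$ and convex in $u$. Substitution shows that $\Phi$ and both of its partial derivatives vanish at

$$u_0=\frac{-x_-}{1+x_+},\qquad y_0=(1+u_0)(1+x_-)\in(1+x_-,1).$$

Hence $\Phi(y,u_0)\le0\le\Phi(y_0,u)$ for all $y,u>0$, and the maximum equals $D$. Finally, $\Phi(1,u_0)<0$, so $\lambda(1)<D$. □

The last assertion accounts for the advantage of binary targets seen in [1]. These formulas are limits as $\log n\to\infty$. At moderate dimensions, Theorem 2.5(b) is the appropriate estimate.

## 4. Rank Awareness of Ordinary Thresholding

Ordinary Thresholding ranks the columns by $\|A_i^*Y\|_2$. Its empirical transition curves in [1] are close to those of RART. In the limit they coincide.

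**Corollary 4.1.** *Corollary 3.2 holds, with the same thresholds, for ordinary Thresholding and for MUSIC with the normalized scores $\|A_i^*U\|_2/\|A_i\|_2$.*

*Proof.* We return to the original scaling of $A$. For every $i$,

$$\sigma_{\min}^2(Y)\,s_i\le m\|A_i^*Y\|_2^2\le\sigma_{\max}^2(Y)\,s_i.$$

Applying (F4) to $X$ and to $G$ gives $Y^*Y=k(I+o_{\mathbb P}(1))$. By (F3), $\max_i\bigl|\|A_i\|_2-1\bigr|\to0$ in probability. Up to a common factor, the squared scores of both algorithms are therefore $(1+o_{\mathbb P}(1))s_i$, uniformly in $i$.

Under (12), $\Delta\asymp r$. By Lemma 2.6, (10), and their subgaussian versions, the ratio $\min_{i\in S}s_i/M$ stays bounded away from $1$ on either side of the threshold, with probability tending to one. The perturbation therefore does not change the outcome. □

The agreement depends on $X$ being well conditioned. If all but one column of $X$ are multiplied by a factor tending to zero, ordinary Thresholding reduces to its single vector form, while the noiseless RART scores do not change.

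## 5. Conclusion

The number of Gaussian measurements that RART needs is $r+(1+o(1))d_*$, where $d_*$ depends on the target and the noise only through the leverage scores. This replaces the random sufficient condition of [1] by a deterministic threshold with a matching converse, and it removes the assumptions of general position and noiseless data. For moderate ranks, the same threshold governs subgaussian sensing matrices.

The converse concerns RART and places no limit on iterative methods, which can find weak rows after removing strong ones. The subsampled cosine transforms tested in [1] have dependent entries and are not covered by these proofs.

## References

[1] J. D. Blanchard, C. Leedy, Y. Wu, On rank awareness, thresholding, and MUSIC for joint sparse recovery, Appl. Comput. Harmon. Anal. 48 (2020).

[2] A. K. Fletcher, S. Rangan, V. K. Goyal, Necessary and sufficient conditions for sparsity pattern recovery, IEEE Trans. Inform. Theory 55 (12) (2009) 5758–5772.

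[3] C. R. Genovese, J. Jin, L. Wasserman, Z. Yao, A comparison of the lasso and marginal regression, J. Mach. Learn. Res. 13 (2012) 2107–2143.

[4] P. Feng, Y. Bresler, Spectrum-blind minimum-rate sampling and reconstruction of multiband signals, Proc. IEEE ICASSP (1996) 1688–1691.

[5] M. E. Davies, Y. C. Eldar, Rank awareness in joint sparse recovery, IEEE Trans. Inform. Theory 58 (2) (2012) 1135–1146.

[6] J. D. Blanchard, M. E. Davies, Recovery guarantees for rank aware pursuits, IEEE Signal Process. Lett. 19 (7) (2012) 427–430.

[7] K. Lee, Y. Bresler, M. Junge, Subspace methods for joint sparse recovery, IEEE Trans. Inform. Theory 58 (6) (2012) 3613–3641.

[8] J. M. Kim, O. K. Lee, J. C. Ye, Compressive MUSIC: revisiting the link between compressive sensing and array signal processing, IEEE Trans. Inform. Theory 58 (1) (2012) 278–301.

[9] G. Obozinski, M. J. Wainwright, M. I. Jordan, Support union recovery in high-dimensional multivariate regression, Ann. Statist. 39 (1) (2011) 1–47.

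[10] R. Gribonval, H. Rauhut, K. Schnass, P. Vandergheynst, Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms, J. Fourier Anal. Appl. 14 (2008) 655–687.

[11] L. Ramesh, C. R. Murthy, H. Tyagi, Sample-measurement tradeoff in support recovery under a subgaussian prior, arXiv:1912.11247.

[12] R. Lyons, Determinantal probability measures, Publ. Math. Inst. Hautes Études Sci. 98 (2003) 167–212.

[13] J. Gurland, A relatively simple form of the distribution of the multiple correlation coefficient, J. Roy. Statist. Soc. Ser. B 30 (1968) 276–283.

[14] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[15] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.
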